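# Designs with maximal breakdown point of ℓ₁-type M-estimators in polynomial regression

Claude

*Autonomous unpublished manuscript*

ABSTRACT: At a fixed design $X$ with $N$ observations and outliers in the response only, ℓ₁-type M-estimators have breakdown point $\mathcal M(X)/N$, where $\mathcal M(X)$ depends on the design alone. Mizera and Müller (2001) conjectured that D-optimal designs maximize $\mathcal M(X)$. We find the exact maximum for polynomial regression on an interval, for every number of parameters $p\ge2$ and every $N\ge p$. It is $\lceil N/(p+2)\rceil$ for even $p$ and $\lceil (N-1)/(p+1)\rceil$ for odd $p$. When $p$ divides $N$, the D-optimal design gives $\lceil N/(2p)\rceil$, so the conjecture fails in every degree from two on. Every model with $p$ linearly independent real-analytic regressors on a connected open region admits a design reaching at least the polynomial maximum. For even $p$ and $N$ divisible by $2(p+2)$, we give an explicit maximizer for polynomial regression whose D-efficiency tends to one as $p\to\infty$. For fixed odd $p\ge 3$, the D-efficiency of all maximizers tends to zero as $N\to\infty$.

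KEYWORDS: Breakdown point; Optimum design; D-optimality; Chebyshev system; ℓ₁-estimator

## 1 Introduction

Suppose that $N$ responses follow the linear model

$$y_n=x(t_n)^\top\beta+\varepsilon_n,\qquad n=1,\dots,N,$$

where $\beta\in\mathbb R^p$, $p\ge2$, and the experimenter chooses the points $t_n$, with repetitions allowed. Write $X$ for the matrix with rows $x(t_n)^\top$ and $\mathcal F$ for the space of regression functions $f=x(\cdot)^\top\beta$. If $X$ has rank $p$, put

$$m(E,X)=\max_{f\in\mathcal F\setminus\{0\}}\frac{\sum_{n\in E}|f(t_n)|}{\sum_{n=1}^N|f(t_n)|},\qquad \mathcal M(X)=\min\{\operatorname{card}E: m(E,X)\ge 1/2\}.\tag{1.1}$$

Otherwise put $\mathcal M(X)=0$. By *polynomial regression* we mean $x(t)=(1,t,\dots,t^{p-1})^\top$ on $[-1,1]$. Affine changes of $t$ do not affect $\mathcal M(X)$, so the choice of the interval is immaterial.

When only responses can be corrupted, $\mathcal M(X)/N$ is the breakdown point of the ℓ₁-estimator, of Huber's estimator, and of the other ℓ₁-type M-estimators. This was proved by Mizera and Müller (1999), following He et al. (1990) and Ellis and Morgenthaler (1992). Mizera and Müller (2001) proposed $\mathcal M(X)$ as a design criterion. They conjectured that it is maximized by the D-optimal designs, those with the largest determinant of $\mathcal I(X)=X^\top X/N$. Their evidence was simple regression, where the maximum is known, and several computed examples. In particular, for quadratic regression with 120 observations they suggested that the maximum is 20.

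Related work mostly takes the design as given. Giloni et al. (2006) raise the breakdown point by weighting the observations. Nakatsukasa and Townsend (2021) show that a weighted ℓ₁ polynomial fit at Chebyshev points corrects about $N/(6p)$ gross errors. The closest methods come from $L^1$-approximation, where Benyamini et al. (2012) estimate the analog of $\mathcal M(X)/N$ for a given continuous measure. For trigonometric polynomials of sufficiently high order under the uniform measure, Malykhin and Ryutin (2014) found its value, which in our notation is $1/(p+1)$. We borrow two ideas from this literature: upper bounds from sign functions orthogonal to $\mathcal F$, and lower bounds from a comparison of the maximum norm with the $L^1$-norm.

Here we optimize over all designs. For polynomial regression and every $N\ge p$, we prove that the maximum of $\mathcal M(X)$ is

$$\mu(N,p)=\begin{cases}\lceil N/(p+2)\rceil,& p\text{ even},\\ \lceil (N-1)/(p+1)\rceil,& p\text{ odd}.\end{cases}\tag{1.2}$$

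The maximum in the quadratic example is therefore 30. As $N\to\infty$, the best breakdown point tends to $1/(p+2)$ or $1/(p+1)$, compared with $1/(2p)$ for replications of the D-optimal design. Section 2 gives the upper bound. Section 3 constructs the designs and carries them over to other models. Section 4 examines their efficiency.

## 2 Upper bounds for $\mathcal M(X)$

In this section, $\mathcal F$ is any $p$-dimensional *Chebyshev space* on a compact interval: its elements are continuous, and every nonzero element has at most $p-1$ zeros. Order the design so that $t_1\le\dots\le t_N$, and let $Q(u)=t_n$ for $n-1<u\le n$. Throughout the paper, $k$ denotes a positive integer.

The integral of $|f(Q)|$ over a set of length at most $k$ cannot exceed the sum of the $k$ largest values $|f(t_n)|$. Hence, if $\mathcal M(X)>k$, then

$$\int_A|f(Q(u))|\,du<\frac12\int_0^N|f(Q(u))|\,du\tag{1.3}$$

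for every nonzero $f\in\mathcal F$ and every interval $A\subset[0,N]$ of length at most $k$.

We use the theorem of Hobby and Rice (1965): for any $p$ integrable functions on an interval, there is a step function with values $\pm1$ and at most $p$ sign changes that is orthogonal to all of them.

**Proposition 1** *If $\mathcal F$ is a Chebyshev space and $\mathcal M(X)>k$, then there are points $0=u_0<u_1<\dots<u_{p+1}=N$ such that*

$$e_j:=u_{j+1}-u_j-k>0,\qquad j=0,\dots,p,$$

*and such that the function $h$ equal to $(-1)^j$ on $I_j=(u_j,u_{j+1})$ satisfies*

$$\int_0^N h(u)f(Q(u))\,du=0\qquad\text{for all }f\in\mathcal F.\tag{1.4}$$

**Proof.** For any $\theta_1\le\dots\le\theta_{p-1}$ in the design interval, there is a nonzero $f\in\mathcal F$ that vanishes at all $\theta_i$ and satisfies $f(t)\prod_i(\theta_i-t)\ge0$ for all $t$. For distinct $\theta_i$, take $f(t)=\pm\det(x(t),x(\theta_1),\dots,x(\theta_{p-1}))$. This works because the determinant has a constant nonzero sign at strictly increasing arguments. The general case follows by normalizing the coefficient vectors and passing to a limit.

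Let $g$ be a step function on $[0,N]$ with values $\pm1$ and sign changes at $\xi_1<\dots<\xi_l$, where $l\le p-1$. Choose $\theta_i=Q(\xi_i)$ for $i\le l$, and put the remaining $\theta_i$ at the right endpoint of the design interval. Wherever the corresponding $f(Q(u))$ is nonzero, $\theta_i-Q(u)$ has the sign of $\xi_i-u$ for $i\le l$ and is positive for $i>l$. Replacing $f$ by $-f$ if necessary, we obtain

$$g\,f(Q)=|f(Q)|\quad\text{almost everywhere}.\tag{1.5}$$

The Hobby–Rice theorem gives a function $h$ that satisfies (1.4), starts with $+1$, and has at most $p$ sign changes. If it had fewer than $p$, then (1.5) with $g=h$ would give $\int|f(Q)|=0$, although $X$ has full rank. So there are exactly $p+1$ intervals $I_j$.

Now reverse the sign of $h$ on one interval $I_j$. The resulting function $g$ has at most $p-1$ sign changes. For the $f$ in (1.5), equation (1.4) says that $I_j$ carries exactly half of $\int|f(Q)|$. By (1.3), its length exceeds $k$. □

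**Proposition 2** *Let $\mathcal F$ be a Chebyshev space containing the constants, and let $\mathcal M(X)>k$.*

*(a) If $p$ is even, then $N\ge(p+2)k+1$.*

*(b) If $p$ is odd and $\mathcal F$ contains a strictly increasing function, then $N\ge(p+1)k+2$.*

**Proof.** By (1.4) with $f=1$, the intervals with even indices have total length $N/2$, as do those with odd indices. For even $p$, there are $p/2+1$ intervals with even indices, each longer than $k$. This proves (a).

Let $p$ be odd. Proposition 1 gives $N>(p+1)k$, so it remains to exclude $N=(p+1)k+1$. In that case, the $e_i$ with even indices sum to $1/2$, and so do those with odd indices. Let $A_j$ and $B_j$ be the sums of $e_i$ over even $i<j$ and over odd $i<j$, respectively. Then $u_j=jk+A_j+B_j$. Consequently, for $j=0,\dots,p$, the integers $n$ with $jk+1\le n\le(j+1)k$ lie in $I_j$.

Put $H(u)=\int_0^uh$. For these integers,

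$$H(n)=\begin{cases}n-jk-2B_j,& j\text{ even},\\ (j+1)k-n+2A_j,& j\text{ odd}.\end{cases}$$

For even $j$ we have $B_j\le 1/2-e_p<1/2$, and for odd $j$ we have $A_j\ge e_0>0$. Thus $H(n)>0$ for $n=1,\dots,N-1$, while $H(0)=H(N)=0$. Take a strictly increasing $f\in\mathcal F$. Summation by parts turns (1.4) into

$$\sum_{n=1}^{N-1}H(n)\bigl(f(t_{n+1})-f(t_n)\bigr)=0.$$

Hence all $t_n$ coincide, which contradicts the full rank of $X$. □

## 3 Designs attaining the bounds

Until Proposition 6, we consider polynomial regression. We shall construct designs of full rank for which

$$\sum_{n=1}^N|f(t_n)|>2k\max_n|f(t_n)|\qquad\text{for all }f\in\mathcal F\setminus\{0\}.\tag{1.6}$$

This says that every individual leverage $m(\{n\},X)$ is below $1/(2k)$, and it implies $\mathcal M(X)>k$.

The values of a polynomial of degree less than $p$ at $p+1$ nodes satisfy one linear relation, which bounds each value in terms of the others. We first choose the nodes so as to control the coefficients of this relation. The statement is in the spirit of classical moment theory (see Karlin and Studden, 1966), and we include a proof. For $a=(a_1,\dots,a_p)\in(0,\infty)^p$, set

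$$a_0=a_{p+1}=0,\qquad c_i=a_i+a_{i+1},\quad i=0,\dots,p.$$

**Proposition 3** *For every $a\in(0,\infty)^p$ there are nodes $-1=\tau_0<\tau_1<\dots<\tau_p=1$ such that*

$$\sum_{i=0}^p(-1)^ic_if(\tau_i)=0\tag{1.7}$$

*for all polynomials $f$ of degree less than $p$. Any such choice of nodes extends continuously to a neighborhood of $a$.*

**Proof.** Equation (1.7) can be written as

$$\sum_{i=1}^p(-1)^ia_i\int_{\tau_{i-1}}^{\tau_i}f'(t)\,dt=0,\tag{1.8}$$

so it always holds for constants. The monomials $t^l$, $1\le l\le p-1$, give $p-1$ equations for $\tau_1,\dots,\tau_{p-1}$. Their Jacobian has entries $(-1)^ic_i\,l\,\tau_i^{l-1}$. It is a rescaled Vandermonde matrix and is nonsingular. The implicit function theorem yields the continuous extension and shows that the set $G$ of vectors $a$ admitting nodes is open.

The set $G$ is nonempty. For $a_i\equiv1/2$, that is, $c=(\frac12,1,\dots,1,\frac12)$, take $\tau_i=-\cos(i\pi/p)$. Then (1.7) holds for the Chebyshev polynomials $T_l$, $0\le l<p$, because

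$$\sum_{i=0}^p(-1)^ic_i\cos\frac{li\pi}{p}=\frac12\sum_{i=0}^{2p-1}\cos\frac{(p+l)i\pi}{p}=0.$$

Finally, let a sequence in $G$ converge to $a\in(0,\infty)^p$. Along a subsequence, the nodes converge to a nondecreasing system satisfying (1.8). If two limiting nodes coincided, the step function equal to $(-1)^ia_i$ on $(\tau_{i-1},\tau_i)$ would have at most $p-2$ sign changes. Some polynomial $f'$ of degree at most $p-2$ would then have the same sign almost everywhere, contradicting (1.8). So $G$ is also closed in the connected set $(0,\infty)^p$, and therefore equals it. □

With $c_1=\dots=c_{p-1}=1$ and $k$ observations at each inner node, (1.7) gives only the nonstrict version of (1.6). To obtain strict inequality at the smallest possible sample size, we move one observation away from $-1$ and perturb the coefficients.

**Proposition 4** *Let $N\ge(p+2)k+1$ if $p$ is even, and $N\ge(p+1)k+2$ if $p$ is odd. Then polynomial regression has a design with $N$ observations at $p+2$ distinct points that satisfies (1.6).*

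**Proof.** Let $\alpha=1-1/(2k)$. For $1\le i\le p$, start with $a_i=\alpha$ for odd $i$ and $a_i=1-\alpha$ for even $i$. Then $c_0=\alpha$ and $c_1=\dots=c_{p-1}=1$, while $c_p=\alpha$ for odd $p$ and $c_p=1-\alpha$ for even $p$. Take nodes $\tau_i$ from Proposition 3.

Put $w=N-pk-1$. By assumption, $w\ge k+1$ for odd $p$ and $w\ge2k$ for even $p$. In both cases,

$$w\ge k,\qquad w+kc_p>2k.\tag{1.9}$$

Let $L_0,\dots,L_p$ be the Lagrange polynomials of the nodes. Fix $s\in(-1,\tau_1)$ so close to $-1$ that

$$\kappa:=\sum_{i=0}^p|L_i(s)-L_i(-1)|<\frac1{4k+1}.\tag{1.10}$$

The numbers $z_i=1/(\tau_i-s)$, $1\le i\le p-1$, are distinct. From now on, $s$ and the $z_i$ stay fixed.

For small $\eta>0$, define

$$a_1(\eta)=\alpha,\qquad a_{i+1}(\eta)=1-\eta z_i^2-a_i(\eta),\quad i=1,\dots,p-1.$$

These numbers are positive and tend to the original $a_i$ as $\eta\to0$. The corresponding coefficients satisfy $c_0(\eta)=\alpha$ and $c_i(\eta)=1-\eta z_i^2$ for $1\le i\le p-1$. Proposition 3 provides nodes $\tau_i(\eta)\to\tau_i$. For small $\eta$, we have $0<c_i(\eta)\le1$ for all $i$ and $s<\tau_1(\eta)$. Moreover, (1.9) and (1.10) remain true for the new coefficients and nodes.

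The design has $k$ observations at each of $\tau_0(\eta),\dots,\tau_{p-1}(\eta)$, one observation at $s$, and $w$ observations at $\tau_p(\eta)=1$. It has full rank.

We need one more restriction on $\eta$. Applying (1.7) to the polynomial $(f(t)-f(s))/(t-s)$ gives

$$\sum_{i=0}^p\frac{(-1)^ic_i(\eta)}{\tau_i(\eta)-s}\,f(\tau_i(\eta))=\gamma(\eta)f(s),$$

where $\gamma(\eta)$ does not depend on $f$ and is bounded as $\eta\to0$. For $1\le j\le p-1$, add $2\eta z_j$ times this identity to (1.7). The result is

$$\sum_{i=0}^p(-1)^ib_{ij}f(\tau_i(\eta))=2\eta z_j\gamma(\eta)f(s),\qquad b_{ij}=c_i(\eta)\Bigl(1+\frac{2\eta z_j}{\tau_i(\eta)-s}\Bigr).\tag{1.11}$$

For $1\le i\le p-1$,

$$b_{ij}=1+\eta z_j^2-\eta(z_i-z_j)^2+o(\eta),$$

whereas $b_{0j}$ and $b_{pj}$ have limits in $(0,1)$. We can therefore fix $\eta>0$ so small that, for all $1\le j\le p-1$,

$$0<b_{ij}<b_{jj}\quad(0\le i\le p,\ i\ne j),\qquad k\,|2\eta z_j\gamma(\eta)|\le b_{jj}.\tag{1.12}$$

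Let $f\in\mathcal F$ be nonzero. Write $v_i=|f(\tau_i(\eta))|$ and $v_*=|f(s)|$, and let $V>0$ be the largest of these numbers. We must show that

$$S:=k\sum_{i=0}^{p-1}v_i+wv_p+v_*>2kV.$$

Suppose first that $V=v_j$ with $1\le j\le p-1$. Since $f$ cannot vanish at all the other $p$ nodes, (1.11) and (1.12) give

$$kv_j<k\sum_{i\ne j}v_i+v_*.$$

Together with $w\ge k$, this yields $S>2kV$.

Suppose next that $V=v_p$. By (1.7), $\sum_{i<p}v_i\ge c_p(\eta)v_p$. Hence $S\ge(w+kc_p(\eta))V>2kV$ by (1.9).

In the remaining case, $V=v_0$ or $V=v_*$. Lagrange interpolation gives $|f(s)-f(-1)|\le\kappa V$, so both $v_0$ and $v_*$ are at least $(1-\kappa)V$. By (1.7), $\sum_{i\ge1}v_i\ge\alpha v_0$. Therefore

$$S\ge v_*+(k+k\alpha)v_0\ge\bigl(2k+\tfrac12\bigr)(1-\kappa)V>2kV,$$

where the last step is (1.10). □

**Proposition 5** *For polynomial regression with $N\ge p\ge2$, the maximum of $\mathcal M(X)$ over all designs with $N$ observations is $\mu(N,p)$. It is attained by a design with at most $p+2$ distinct points.*

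**Proof.** By Propositions 2 and 4, a design with $\mathcal M(X)>k$ exists if and only if $N>(p+2)k$ for even $p$, or $N-1>(p+1)k$ for odd $p$. Each condition is equivalent to $\mu(N,p)>k$. If $\mu(N,p)\ge2$, use the design of Proposition 4 with $k=\mu(N,p)-1$. If $\mu(N,p)=1$, any design on $p$ distinct points attains the maximum. □

A smooth model looks like polynomial regression along a short arc on which its Wronskian does not vanish. As a consequence, polynomial regression is a least favorable case among all analytic models.

**Proposition 6** *Let $N\ge p\ge2$, and suppose that the components of $x$ are either*

*(a) linearly independent real-analytic functions on a connected open subset of $\mathbb R^d$, or*

*(b) a basis of a Chebyshev space of $p-1$ times continuously differentiable functions on a compact interval.*

*Then some design with $N$ observations has $\mathcal M(X)\ge\mu(N,p)$. In case (b), the maximum equals $\mu(N,p)$ if $\mathcal F$ contains the constants and, for odd $p$, also a strictly increasing function.*

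**Proof.** In case (a), choose $p$ points whose design matrix is nonsingular, and join them by a path in the region. A sufficiently close polynomial approximation of this path stays in the region and still passes through $p$ points with a nonsingular design matrix. Along it, the regressors are linearly independent analytic functions of one variable. Thus, in both cases, we may work with $p$ functions of one variable that are linearly independent on every subinterval.

Their Wronskian does not vanish identically. Otherwise, take the smallest $l$ for which the Wronskian of the first $l$ functions vanishes identically; clearly $l\ge2$. On a subinterval where the Wronskian of the first $l-1$ functions has no zero, all $l$ functions solve one regular homogeneous linear differential equation of order $l-1$. They are then linearly dependent there, a contradiction.

Let $t_*$ be an interior point with nonzero Wronskian. There is a basis $f_0,\dots,f_{p-1}$ of $\mathcal F$ with $f_l(t_*+t)=t^l+o(|t|^{p-1})$ as $t\to0$. Take a maximizing polynomial design $t_1,\dots,t_N$, and observe at the points $t_*+\delta t_n$. Then

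$$\delta^{-l}f_l(t_*+\delta t_n)\to t_n^l\qquad(\delta\to0).$$

Each $m(E,X)$ is invariant under a change of basis. It is also continuous at matrices of full rank, because the maximum in (1.1) can be taken over coefficient vectors on the unit sphere. So, for small $\delta$, the new design has full rank and $m(E,X)<1/2$ whenever $\operatorname{card}E<\mu(N,p)$. The last assertion follows from Proposition 2. □

## 4 Maximal $\mathcal M(X)$ and D-optimality

We return to polynomial regression. The unique D-optimal design measure puts mass $1/p$ at each zero of $(1-t^2)P_{p-1}'(t)$, where $P_{p-1}$ is the Legendre polynomial; see Hoel (1958) or Karlin and Studden (1966). If $N=\nu p$ with an integer $\nu$, the exact D-optimal design therefore has $\nu$ observations at each of these points. The *D-efficiency* of $X$ is $(\det\mathcal I(X)/\det\mathcal I_D)^{1/p}$, where $\mathcal I_D$ is the information matrix of the D-optimal measure.

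**Proposition 7** *Let $N=\nu p$ with $\nu\ge2$. The D-optimal design for polynomial regression has $\mathcal M(X)=\lceil\nu/2\rceil$. It maximizes $\mathcal M(X)$ if and only if $p=2$, or $(p,N)=(3,9)$, or $(p,N)=(4,12)$.*

**Proof.** The values of $f$ at the $p$ support points can be prescribed freely. Hence $m(E,X)$ is the largest number of elements of $E$ at one support point, divided by $\nu$. This gives $\mathcal M(X)=\lceil\nu/2\rceil$, which equals $\mu(N,2)$ when $p=2$.

Let $p\ge3$ and $k=\lceil\nu/2\rceil$. If $\nu=2k$, the inequality $\mu(N,p)>k$ reads $k(p-2)\ge1$ for even $p$ and $k(p-1)\ge2$ for odd $p$. It always holds. If $\nu=2k-1$, then $k\ge2$, and the inequality reads $k(p-2)\ge p+1$ or $k(p-1)\ge p+2$, respectively. It fails exactly when $k=2$ and $p\in\{3,4\}$. □

**Example 1. Quadratic regression with 120 observations**

Place 30 observations at each of $-1,-\theta,\theta,1$, where $0<\theta<1$. Every quadratic polynomial satisfies

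$$\theta f(-1)-f(-\theta)+f(\theta)-\theta f(1)=0.$$

It follows that $\sum_n|f(t_n)|\ge30(1+\theta)\max_n|f(t_n)|$. Equality holds for $f(t)=(t+1)(t+\theta)$, whose maximum is taken at 30 observations. Thus

$$\mathcal M(X)=\lceil15(1+\theta)\rceil.$$

For $\theta=0.3$, we recover the value 20 computed by Mizera and Müller (2001). For $\theta=0.95$, we obtain $30=\mu(120,3)$. The highest breakdown point in their example is $1/4$, against $1/6$ at the D-optimal design.

**Example 2. Chebyshev points with heavier ends**

Let $k$ be even and $N=(p+2)k$. At $\tau_i=-\cos(i\pi/p)$, take $w_i=k$ observations for $1\le i\le p-1$ and $w_0=w_p=3k/2$ observations at the ends. Relation (1.7) holds with $c=(\frac12,1,\dots,1,\frac12)$, and $w_i\ge kc_i$. With $v_i=|f(\tau_i)|$, we obtain for every $j$

$$\sum_iw_iv_i\ge w_jv_j+k\sum_{i\ne j}c_iv_i\ge(w_j+kc_j)v_j=2kv_j.$$

Hence $\mathcal M(X)\ge k=N/(p+2)$. For even $p$, this is the maximum (1.2).

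For instance, in cubic regression with $N=120$, the design has $30,20,20,20,30$ observations at $-1,-1/\sqrt2,0,1/\sqrt2,1$. It gives $\mathcal M(X)=20$, while the D-optimal design gives 15. The two information determinants are $5/1728$ and $16/3125$, so the D-efficiency is about $0.867$.

The D-efficiency of these designs does not depend on $k$, and it tends to one as $p\to\infty$. To see this, use the basis $1,\sqrt2T_1,\dots,\sqrt2T_{p-1}$, which is orthonormal for the masses $c_i/p$ at $\tau_i$. Since $w_i/N\ge c_i/(p+2)$, we have $(\det\mathcal I(X))^{1/p}\ge p/(p+2)$ in this basis. On the other hand, $(\det\mathcal I_D)^{1/p}\le\operatorname{tr}\mathcal I_D/p$. The right side is the integral of $K_p/p$ with respect to the D-optimal measure, where

$$K_p(\cos\varphi)=1+2\sum_{l=1}^{p-1}\cos^2l\varphi=p-\frac12+\frac{\sin(2p-1)\varphi}{2\sin\varphi}.$$

The functions $K_p/p$ are bounded by 2 and tend to 1 uniformly on compact subsets of $(-1,1)$. The D-optimal measures converge weakly to the arcsine law, because their support points interlace the zeros of the Legendre polynomials. The integral therefore tends to 1, which proves the claim.

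For large even $p$, the breakdown point of the D-optimal design can thus be nearly doubled at almost no loss of efficiency. In Example 1, by contrast, the maximum was reached by pairing off the support points. For odd $p$, such clustering is unavoidable.

**Proposition 8** *Consider polynomial regression with odd $p\ge3$. Suppose that $\mathcal M(X)>k$, and put $\Delta=N-(p+1)k$. Then there is a set $\Theta\subset[-1,1]$ of at most $(p+1)/2$ points such that*

$$\sum_{n=1}^N\operatorname{dist}(t_n,\Theta)\le\Delta,\qquad\text{and moreover}\qquad\det\mathcal I(X)\le\Bigl(\frac{2^p\Delta}{N}\Bigr)^{(p-1)/2}.\tag{1.13}$$

*In particular, for fixed $p$, the D-efficiency tends to zero along any sequence of designs with $N\to\infty$ and $\mathcal M(X)/N\to1/(p+1)$.*

**Proof.** Use the notation of Proposition 1, so that $\sum_je_j=\Delta$. Let $q=(p+1)/2$, and let $\Theta$ consist of the points $\theta_j=Q(u_{2j+1})$, $j=0,\dots,q-1$. We have $Q\le\theta_j$ on $I_{2j}$ and $Q\ge\theta_j$ on $I_{2j+1}$. Therefore

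$$\sum_{j=0}^{q-1}\int_{u_{2j}}^{u_{2j+2}}|Q-\theta_j|=-\int_0^NhQ+\sum_{j=0}^{q-1}\theta_j(e_{2j}-e_{2j+1})\le\Delta,$$

since $\int hQ=0$ by (1.4). This proves the first inequality.

On $[-1,1]$, the polynomial $\omega(t)=\prod_{j=0}^{q-1}(t-\theta_j)$ satisfies

$$\omega(t)^2\le2^{2q-2}\operatorname{dist}(t,\Theta)^2\le2^p\operatorname{dist}(t,\Theta).$$

Pass to the basis $1,t,\dots,t^{q-1},\omega,t\omega,\dots,t^{p-1-q}\omega$. The change of basis is triangular with unit diagonal, so it preserves $\det\mathcal I(X)$. The first $q$ diagonal elements of the new information matrix are at most 1, and the other $(p-1)/2$ are at most $2^p\Delta/N$. Hadamard's inequality gives the second bound in (1.13). For the last assertion, take $k=\mathcal M(X)-1$, so that $\Delta/N\to0$. □

If $X$ is an exact maximizer and $N\ge p+3$, then $k=\mu(N,p)-1$ gives $\Delta\le p+2$. The total distance of all design points from $(p+1)/2$ sites then stays bounded, however large the sample. For odd $p$, this favors the design of Example 2, whose breakdown point is at least $1/(p+2)$ and whose efficiency does not deteriorate with $N$.
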